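# Sharp Bounds on the Two-Way Epsilon-Uniform Common Randomness Capacity and an Unbounded Gap Between Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe i.i.d. samples of a finite correlated source and want to generate uniform common randomness (UCR) with disagreement probability at most $\epsilon$. Ezzine, Wiese, Deppe and Boche showed that an arbitrary one-way channel enters the $\epsilon$-UCR capacity only through its $\epsilon$-transmission capacity, except at countably many $\epsilon$. They left two-way communication open. We study the model in which Alice sends one block and Bob answers with one block, over two independent arbitrary channels with finite alphabets, with local randomness allowed. We bound the $\epsilon$-UCR capacity from below and above in terms of the optimal code rates of the two channels. If the forward code rates converge to a staircase function of the error probability, then each bound is attained, for all but countably many $\epsilon$, by a channel with the same staircase. The gap can be arbitrarily large: two forward channels with identical $\epsilon$-transmission capacities can have $\epsilon$-UCR capacities that differ by any prescribed factor on an interval of $\epsilon$. In one example the channels have the same information spectrum under a common optimal input. In another they are mixtures of deterministic memoryless channels.

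## I. Introduction

Common randomness (CR) is a random variable that two separated terminals both know with high probability. It is a basic resource for identification, for secret key agreement and for coding against jammers.

Ahlswede and Csiszár [1] determined the CR capacity of a finite i.i.d. source with one-way and with two-way noiseless communication. Tyagi and Watanabe [2] proved a strong converse for interactive noiseless communication. Venkatesan and Anantharam [3] treated a pair of discrete memoryless channels (DMCs) with independent sources.

Ezzine, Wiese, Deppe and Boche [4], [5] replaced the one-way link by an arbitrary channel in the sense of Verdú and Han [6]. By their bounds, for all but countably many $\epsilon$, the $\epsilon$-UCR capacity is the noiseless formula evaluated at the $\epsilon$-transmission capacity. In [4] they propose two-way communication over arbitrary channels as future work. The recent survey [7] reports two-way results only for noiseless links and DMCs.

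We ask how far the result of [4] extends to the two-way model of [1], which has one block in each direction. Our answer has three parts.

1. We prove a lower and an upper bound for every pair of channels (Theorem 2). They meet for all but countably many $\epsilon$ if one channel is, for example, a DMC.
2. For every source, every backward channel and every staircase of forward code rates, both bounds are attained for all but countably many $\epsilon$ (Theorem 3).
3. The transmission capacities do not determine the $\epsilon$-UCR capacity within any constant factor. This remains true if the information spectrum of an optimal input is also given (Theorem 4), or if the channels are mixtures of deterministic memoryless channels (Theorem 5).

The new effect is that Bob can adapt his reply to the quality of the forward transmission. This helps fully only if one input can serve all qualities at once, and optimal code rates do not record whether it can. Serving several qualities at once is the idea of Cover's broadcast approach [8]; see also [9]. Our converse uses the change of measure method of [2], as does [4]. The sources in our examples are simple relatives of the pointer-chasing sources of [10], [11].

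*Outline:* Section II gives the model and the results. Sections III and IV prove the lower and the upper bound. Section V shows that they are attained, and Section VI contains the two examples. Section VII concludes, and the appendix collects auxiliary lemmas.

*Notation:* Logarithms are to base 2. We write $U-X-Y$ for a Markov chain and $i(T;Z)$ for the information density.

## II. System Model, Definitions and Main Results

### A. System Model

Alice observes $X^n$ and Bob observes $Y^n$, drawn i.i.d. from a distribution $P_{XY}$ on finite alphabets. They have finite-valued local randomness $M_A$ and $M_B$, independent of each other and of the source. Put $A=(X^n,M_A)$ and $B=(Y^n,M_B)$.

The forward channel $\mathbf W=\{W_n:\mathcal T^n\to\mathcal Z^n\}$ and the backward channel $\bar{\mathbf W}=\{\bar W_n:\bar{\mathcal T}^n\to\bar{\mathcal Z}^n\}$ are arbitrary sequences of conditional distributions with finite alphabets and independent noise. Any channel whose input and output sets grow at most exponentially can be written in this form.

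**Definition 1.** In a protocol of block-length $n$, Alice sends $T=\Lambda(A)$ and Bob receives $Z$. Bob then sends $\bar T=\bar\Lambda(B,Z)$ and Alice receives $\bar Z$. Their outputs are $K=\Phi(A,\bar Z)$ and $L=\Psi(B,Z)$, with values in a finite set $\mathcal K$.

The model of [4] has no local randomness. Our upper bounds hold a fortiori without it, and Theorems 4 and 5 hold with or without it.

### B. Achievable Rate and Capacity

**Definition 2** (as in [4]). Let $0<\epsilon<1$. A number $H$ is an achievable $\epsilon$-UCR rate if, for some $c$, for all $\beta,\delta>0$ and all large $n$, some protocol satisfies
$$\mathbb P[K\ne L]\le\epsilon,\qquad |\mathcal K|\le2^{cn},\qquad \log|\mathcal K|-H(K)\le n\beta,\qquad H(K)>n(H-\delta).$$
The supremum of these rates is denoted by $C_{\epsilon,UCR}$.

**Definition 3.** For $0\le u<1$, let $2^{nR_n(u)}$ be the largest size of a code for $W_n$ with maximum error probability at most $u$. Put $R_n(1)=\infty$, and define $\bar R_n$ likewise for $\bar W_n$.

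The $\epsilon$-transmission capacity is then $C_\epsilon(\mathbf W)=\liminf_nR_n(\epsilon)$.

The source enters our results through the function
$$F(r_1,r_2)=r_1+r_2+\max\,[\,I(U;Y)+I(V;X|U)\,].$$
The maximum is over $U-X-Y$ and $V-(U,Y)-X$ with $I(U;X|Y)\le r_1$ and $I(V;Y|U,X)\le r_2$. We set $F=\infty$ if an argument is infinite. By Lemma 4 in the appendix,
$$\omega(\gamma):=\sup_{r_1,r_2}\,[F(r_1+\gamma,r_2+\gamma)-F(r_1,r_2)]\to0\quad\text{as }\gamma\to0 .$$

We use the coding theorem of [1] in the following form, which is explained in the appendix.

**Theorem 1** ([1]). *Let $r_1,r_2\ge0$ and $0<H<F(r_1,r_2)$. Over noiseless links carrying at most $2^{nr_1}$ forward and $2^{nr_2}$ backward messages, there are protocols with $\mathcal K=\{0,1\}^{\lceil nH\rceil}$ such that $\mathbb P[K\neq L]\to0$ and the variational distance of $K$ from uniform tends to zero.*

### C. Main Results

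If the forward channel delivers rate $r$, the smallest backward error probability that leaves enough rate for the target $H$ is
$$\psi_n(r,H)=\min\{v\in[0,1]:F(r,\bar R_n(v))\ge H\}.$$
This is non-increasing in $r$ and non-decreasing in $H$. Define
$$e_n^+(H)=\inf_{0\le u<1}\big[(1-u)\,\psi_n(R_n(u),H)+u\,\psi_n(0,H)\big],\qquad e_n^-(H)=\int_0^1\psi_n(R_n(u),H)\,du .$$
In $e_n^+$, Alice commits to one rate, and Bob falls back on a one-way protocol if her message is lost. In $e_n^-$, all forward rates are served at once. Let
$$\underline H(\epsilon)=\sup\{H:\limsup_ne_n^+(H)<\epsilon\},\qquad\overline H(\epsilon)=\sup\{H:\limsup_ne_n^-(H)\le\epsilon\}.$$

**Theorem 2.** *For every source, every pair of channels and every $0<\epsilon<1$,*
$$\underline H(\epsilon)\le C_{\epsilon,UCR}\le\overline H(\epsilon).$$

**Corollary 1.** *For $0<u,v<1$, let $F_*(u,v)=\liminf_nF(R_n(u),\bar R_n(v))$. Then*
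$$C_{\epsilon,UCR}\ge F_*(u,v)\ \text{ if }u+v-uv<\epsilon,\qquad C_{\epsilon,UCR}\le F_*(u,v)\ \text{ if }uv>\epsilon .$$
*If $\bar R_n(v)\to\bar C$ for all $0<v<1$, as for a DMC, then $C_{\epsilon,UCR}=F(C_\epsilon(\mathbf W),\bar C)$ for all but countably many $\epsilon$. The symmetric statement holds if the forward channel has this property.*

*Proof.* If $H<F_*(u,v)$, then $e_n^+(H)\le(1-u)v+u$ for large $n$. If $H>F_*(u,v)$, then for infinitely many $n$ we have $\psi_n(R_n(u'),H)>v$ for all $u'\le u$, and so $e_n^-(H)\ge uv$.

Under the additional hypothesis, $F_*(u,v)=F(C_u(\mathbf W),\bar C)$. Take $u<\epsilon$ with $v$ near 0, and $u>\epsilon$ with $v$ near 1. The resulting bounds meet at every continuity point of $u\mapsto C_u(\mathbf W)$. The symmetric case is identical. ∎

A *staircase* consists of numbers $0\le\rho_1<\dots<\rho_k$ and $0=u_1<\dots<u_{k+1}=1$. A channel has this staircase if $R_n(u)\to\rho_j$ whenever $u_j<u<u_{j+1}$.

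**Theorem 3.** *Fix a source, a backward channel and a staircase. All forward channels with this staircase have the same functions $\underline H$ and $\overline H$. One such channel has $C_{\epsilon,UCR}=\underline H(\epsilon)$, and another has $C_{\epsilon,UCR}=\overline H(\epsilon)$, for all but countably many $\epsilon$.*

**Theorem 4.** *Let $N\in\mathbb N$ and $0<p<1$. There are a source, a backward channel and two forward channels $\mathbf W^{(1)},\mathbf W^{(2)}$ with the following properties.*

1. *Both forward channels have $C_\epsilon=1$ for $\epsilon<p$ and $C_\epsilon=N+1$ for $\epsilon\ge p$.*
2. *For both, the uniform input gives $\frac1ni(T;Z)=1$ with probability $p$ and $\frac1ni(T;Z)=N+1$ otherwise. It is therefore optimal for every $\epsilon$.*
3. *For $p^2\le\epsilon<p$, we have $C_{\epsilon,UCR}\ge N$ with $\mathbf W^{(1)}$ and $C_{\epsilon,UCR}\le17$ with $\mathbf W^{(2)}$.*

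**Theorem 5.** *Let $k\ge4$. There are a source, a backward channel and two forward channels, each channel a mixture of $k$ deterministic memoryless channels, with the following properties. The forward channels have the same $C_\epsilon$ for every $\epsilon$. For $\frac12-\frac1{2k}\le\epsilon<\frac12$, their $\epsilon$-UCR capacities differ by a factor of at least $k/17$.*

In both examples, [4] gives the two forward channels the same one-way $\epsilon$-UCR capacity for all but countably many $\epsilon$.

## III. Proof of the Lower Bound in Theorem 2

Fix $H,\eta>0$, and choose $\gamma>0$ with $\omega(2\gamma)<\eta$. Consider the finite grid of multiples of $\gamma$ in $[0,H+\gamma]$. Let $[r]$ be the largest grid point not exceeding $\max(r-\gamma,0)$. Then
$$F(r_1,r_2)\ge H+\eta\ \Longrightarrow\ F([r_1],[r_2])>H .$$
Indeed, either one rounded rate is the top grid point, which exceeds $H$, or each rate has dropped by at most $2\gamma$.

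For a forward rate $r$, put $v(r)=\psi_n(r,H+\eta)$. Let $\pi(r)$ be the protocol of Theorem 1 with key rate $H$ and link rates $[r]$ and $[\bar R_n(v(r))]$. Call it *silent* if its backward rate is zero. Since the grid is finite, the vanishing terms in Theorem 1 are uniform over all these protocols.

**Lemma 1.** *Let $k$ be fixed, and let $\rho_1,\dots,\rho_k$ be rates, possibly depending on $n$, such that at most one $\pi(\rho_j)$ is silent. Put $v_j=0$ if $\pi(\rho_j)$ is silent and $v_j=v(\rho_j)$ otherwise. Alice prepares the first message of every $\pi(\rho_j)$. Suppose that after the forward transmission Bob holds an index $J$ and, except with probability $o(1)$, the $J$-th message. Then the protocol can be completed so that $\mathcal K=\{0,1\}^{\lceil nH\rceil}$ and*
$$\mathbb P[K\ne L]\le\sum_j\mathbb P[J=j]\,v_j+o(1),\qquad\log|\mathcal K|-H(K)=o(n).$$

*Proof.* For each non-silent $j$, let $h_j$ be an independent uniformly random function from the replies of $\pi(\rho_j)$ to tags of $\lfloor n\gamma\rfloor$ bits. By the rounding, there is a code for $\bar W_n$ with maximum error at most $v_j$ whose messages are all pairs of a reply and a tag.

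Bob computes the reply $m$ and the key $L$ of $\pi(\rho_J)$. He sends $(m,h_J(m))$ with the $J$-th code, or a fixed input if $\pi(\rho_J)$ is silent.

Alice runs all the decoders. She calls $j$ *valid* if the $j$-th decoder returns a pair of the form $(m',h_j(m'))$. If exactly one $j$ is valid, she completes $\pi(\rho_j)$ with that reply. If none is valid and there is a silent protocol, she completes that one. In all other cases she outputs a fresh uniform key.

The output $\bar Z$ depends on the tag functions only through the tag that was sent. Hence a pair that Bob did not send is accepted with probability at most $k2^{-\lfloor n\gamma\rfloor}$. Fix tag functions for which this bound holds.

Let $K_j$ be Alice's key in a noiseless run of $\pi(\rho_j)$ on the same data. Outside an event of probability $o(1)$, all these runs succeed, Bob holds the right message, and no false pair is accepted. Then $K\ne L$ only if the $J$-th code fails, which proves the error bound.

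Outside the same event, $K$ is one of $K_1,\dots,K_k$ or the fresh key. Each of these is asymptotically uniform. For $\gamma'>0$, fewer than $2^{-n\gamma'}|\mathcal K|$ values have $P_K$-probability above $2^{n\gamma'}/|\mathcal K|$, so $K$ takes such a value with probability $o(1)$. Therefore $H(K)\ge(1-o(1))(\log|\mathcal K|-n\gamma')$. ∎

Now let $0<H<\underline H(\epsilon)$, and choose $\eta$ with $\limsup_ne_n^+(H+\eta)<\epsilon$. Let $u$ attain the infimum in $e_n^+(H+\eta)$ to within $1/n$. Put $\rho_1=R_n(u)$ and $\rho_2=0$, so that $v(\rho_1)\le v(0)$. We apply Lemma 1 in one of three ways.

- If $\pi(0)$ is silent, use it alone. The error is $o(1)$.
- If $[\rho_1]=0$, use $\pi(\rho_1)$ alone. It needs no forward message, and the error is at most $v(\rho_1)+o(1)$.
- Otherwise Alice sends the first message of $\pi(\rho_1)$, tagged as above, with a code of maximum error at most $u$. Bob sets $J=1$ if he decodes a correctly tagged pair and $J=2$ if not. Then $\mathbb P[J=2]\le u$. For a suitable tag function he accepts a false message with probability $o(1)$.

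In each case
$$\mathbb P[K\ne L]\le(1-u)\,v(\rho_1)+u\,v(0)+o(1)\le e_n^+(H+\eta)+o(1),$$
which is below $\epsilon$ for large $n$. Hence $H$ is achievable. ∎

## IV. Proof of the Upper Bound in Theorem 2

For a given protocol, let
$$\mathcal G(H)=\{K=L,\ P_K(K)\le2^{-nH}\}.$$
By Lemma 5 in the appendix,
$$H<C_{\epsilon,UCR}\ \Longrightarrow\ \liminf_n\sup_{\text{protocols}}\mathbb P[\mathcal G(H)]\ge1-\epsilon. \tag{1}$$

All our converses bound $\mathbb P[\mathcal G(H)]$ by means of the next lemma. It is a strong converse that can be applied separately to each event on which the two information densities are bounded.

**Lemma 2.** *For every $\eta>0$ there is an $n_0$, depending only on $\eta$ and $P_{XY}$, such that the following holds for $n\ge n_0$. Take any channels, any protocol, any $r_1,r_2\geq0$ and any distributions $Q(z|y^n)$ and $\bar Q(\bar z)$. Let $\mathcal S$ be an event determined by $(A,B,Z,\bar Z)$ on which*
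$$K=L,\qquad W_n(Z|T)\le2^{nr_1}Q(Z|Y^n),\qquad\bar W_n(\bar Z|\bar T)\le2^{nr_2}\bar Q(\bar Z).$$
*If $\mathbb P[\mathcal S,K=\kappa]\le2^{-nH}$ for all $\kappa$, where $H\ge F(r_1,r_2)+\eta$, then $\mathbb P[\mathcal S]<\eta$.*

*Proof.* Suppose $\mathbb P[\mathcal S]\ge\eta$. Let $\tilde P=\mathbb P[\,\cdot\,|\mathcal S]$ and $d=\log(1/\eta)$. All information quantities below refer to $\tilde P$.

*Step 1: change of measure.* We have $D(\tilde P\|\mathbb P)\le d$. By data processing and the chain rule, every conditional divergence of $\tilde P$ from $\mathbb P$ is also at most $d$. In particular, a conditional mutual information that vanishes under $\mathbb P$ is at most $d$ under $\tilde P$. Thus
$$I(M_A;Y^nL|X^nZ)\le d,\qquad I(L;X^n|Y^nZ)\le d. \tag{2}$$
Moreover,
$$I(Z;A|Y^n)\le D(\tilde P_{Z|AY^n}\|W_n|\tilde P)+\tilde{\mathbb E}\log\frac{W_n(Z|T)}{Q(Z|Y^n)}\le nr_1+d. \tag{3}$$
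In the same way, $I(ABZ;\bar Z)\le nr_2+d$. Under $\tilde P$ the key is a function of $(A,\bar Z)$ and also of $(B,Z)$, so
$$H(K|A)=I(K;\bar Z|A)\le nr_2+d. \tag{4}$$

*Step 2: multi-letter bounds.* The hypothesis on $\mathcal S$ gives $H(K)\ge nH-d$. Also
$$H(K)\le H(K|A)+I(Z;A)+I(L;A|Z),\qquad I(Z;A)\le I(Z;Y^n)+I(Z;A|Y^n).$$
With (2)–(4), this yields
$$nH\le n(r_1+r_2)+I(Z;Y^n)+I(L;X^n|Z)+4d. \tag{5}$$
By (2) and (4), we also have
$$I(L;Y^n|X^nZ)\le I(M_A;Y^n|X^nZ)+H(L|A)\le nr_2+2d. \tag{6}$$

*Step 3: single-letterization.* Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put
$$\hat X=X_\tau,\qquad\hat Y=Y_\tau,\qquad U=(Z,X^{\tau-1},Y_{\tau+1}^n,\tau),\qquad V=L .$$
Write $\Delta(E)=H(X^n|E)-H(Y^n|E)$. By [12, Lemma 17.12],
$$\Delta(Z)=n[H(\hat X|U)-H(\hat Y|U)],\qquad\Delta(ZL)=n[H(\hat X|UV)-H(\hat Y|UV)].$$
Under $\mathbb P$, the laws of $X^n$, of $Y^n$ given $(X^n,Z)$, and of $(X^n,Y^n)$ are products. Expanding the three corresponding divergences, as in [2, Prop. 1], gives
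$$nH(\hat X)\le H(X^n)+d,\qquad nH(\hat Y|\hat X)\le H(Y^n|X^nZ)+d,\qquad nD(\tilde P_{\hat X\hat Y}\|P_{XY})\le d. \tag{7}$$
Using also $H(Y^n)\le nH(\hat Y)$ and $H(X^n|ZL)\ge nH(\hat X|UV)$, together with (3) and (6), we obtain
$$\begin{aligned}
n[I(U;\hat X)-I(U;\hat Y)]&\le I(Z;X^n)-I(Z;Y^n)+d\le nr_1+2d,\\
n[I(V;\hat Y|U)-I(V;\hat X|U)]&=I(L;Y^n|Z)-I(L;X^n|Z)\le nr_2+2d,\\
n[I(U;\hat Y)+I(V;\hat X|U)]&\ge H(Y^n)+\Delta(Z)-H(X^n|ZL)=I(Z;Y^n)+I(L;X^n|Z).
\end{aligned}\tag{8}$$

*Step 4: restoring the Markov chains.* Since $nH(\hat Y|\hat XU)\ge H(Y^n|X^nZ)$, (7) gives $nI(U;\hat Y|\hat X)\le d$. Next,
$$nH(\hat X|U\hat Y)=\Delta(Z)+nH(\hat Y|U\hat X)\le H(X^n|Y^nZ)+d,\qquad nH(\hat X|UV\hat Y)\ge H(X^n|Y^nZL).$$
By (2), it follows that $nI(V;\hat X|U\hat Y)\le2d$.

The distribution $P^*=P_{XY}\tilde P_{U|\hat X}\tilde P_{V|U\hat Y}$ satisfies both Markov chains in the definition of $F$, and
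$$D(\tilde P_{\hat X\hat YUV}\|P^*)=D(\tilde P_{\hat X\hat Y}\|P_{XY})+I(U;\hat Y|\hat X)+I(V;\hat X|U\hat Y)\le 4d/n .$$
The three brackets in (8) are signed sums of conditional entropies of $\hat X$ and $\hat Y$. Conditional entropy is continuous in variational distance, with a modulus that does not depend on the conditioning alphabet [13]. By Pinsker's inequality, passing to $P^*$ therefore changes each bracket by $o(1)$, depending only on $d$, $|\mathcal X|$ and $|\mathcal Y|$.

Under $P^*$, the first two brackets equal $I(U;X|Y)$ and $I(V;Y|U,X)$. So (5) and (8) give $H\le F(r_1+o(1),r_2+o(1))+o(1)$. For large $n$ this contradicts $H\ge F(r_1,r_2)+\eta$. ∎

Feinstein's lemma [6, Thm. 1] states that, for any input distribution and any size $M$, some code has maximum error at most $\mathbb P[i(T;Z)\le\log M+n\gamma]+2^{-n\gamma}$. No code of size $2^{nR_n(u)}+1$ has maximum error at most $u$. Hence, for every input distribution, every $u<1$ and every $n\ge1/\gamma$,
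$$\mathbb P[\,i(T;Z)\le n(R_n(u)+2\gamma)\,]\ge u-2^{-n\gamma}. \tag{9}$$
The same holds for the backward channel.

**Lemma 3.** *Let $H_0<H_1$, and let $\gamma>0$ satisfy $\omega(2\gamma)<H_1-H_0$. Let $\mathcal E$ be an event determined by $(A,B,Z)$ on which $W_n(Z|T)\le2^{n(r+2\gamma)}Q(Z|Y^n)$. Then, uniformly in the protocol, $\mathcal E$, $Q$ and $r\ge0$,*
$$\mathbb P[\mathcal E\cap\mathcal G(H_1)]\le\mathbb P[\mathcal E]\,(1-\psi_n(r,H_0))+o(1).$$

*Proof.* We may assume that $\mathbb P[\mathcal E]>0$ and $\psi_n(r,H_0)>0$. Let $0\le v<\psi_n(r,H_0)$, so that $F(r,\bar R_n(v))<H_0$.

Conditioned on $\mathcal E$, the pair $(\bar T,\bar Z)$ is still an input and output of $\bar W_n$. Let $\bar Q$ be the conditional law of $\bar Z$. By (9), the event
$$\bar W_n(\bar Z|\bar T)\le2^{n(\bar R_n(v)+2\gamma)}\bar Q(\bar Z)$$
has conditional probability at least $v-2^{-n\gamma}$. Its intersection with $\mathcal E\cap\mathcal G(H_1)$ has probability $o(1)$ by Lemma 2, because $F(r+2\gamma,\bar R_n(v)+2\gamma)<H_0+\omega(2\gamma)<H_1$. Now let $v$ increase to $\psi_n(r,H_0)$. ∎

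To finish, let $H_0<H_1<C_{\epsilon,UCR}$, choose $\gamma$ as in Lemma 3, and fix an integer $m$. For $1\le j<m$, put
$$\mathcal F_j=\{i(T;Z)\le n(R_n(j/m)+2\gamma)\},\qquad\phi_j=\psi_n(R_n(j/m),H_0).$$
Let $\mathcal F_0=\emptyset$ and $\phi_m=0$. The events $\mathcal F_j$ increase and the numbers $\phi_j$ decrease.

Apply Lemma 3 to each $\mathcal F_j\setminus\mathcal F_{j-1}$ with $Q=P_Z$. Summation by parts and (9) give
$$1-\mathbb P[\mathcal G(H_1)]\ge\sum_{j<m}\mathbb P[\mathcal F_j]\,(\phi_j-\phi_{j+1})-o(1)\ge\frac1m\sum_{j<m}\phi_j-o(1)\ge e_n^-(H_0)-\frac1m-o(1).$$
Since $m$ is arbitrary, (1) yields $\limsup_ne_n^-(H_0)\le\epsilon$. Hence $H_0\le\overline H(\epsilon)$. ∎

## V. Proof of Theorem 3

Define
$$\hat e_n^+(H)=\min_j\big[(1-u_j)\psi_n(\rho_j,H)+u_j\psi_n(0,H)\big],\qquad\hat e_n^-(H)=\sum_j(u_{j+1}-u_j)\,\psi_n(\rho_j,H).$$

Let the forward channel have the given staircase. Since $R_n$ is monotone, its convergence is uniform outside any neighbourhood of the points $u_j$. A change of $r$ by $\gamma$ in $\psi_n(r,H)$ is absorbed by a change of $H$ by $\omega(\gamma)$. For fixed $r$, the expression $(1-u)\psi_n(r,H)+u\psi_n(0,H)$ is non-decreasing and 1-Lipschitz in $u$. These three facts give, for every $\eta>0$,
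$$\hat e_n^\pm(H-\eta)-o(1)\le e_n^\pm(H)\le\hat e_n^\pm(H+\eta)+o(1).$$
So $\underline H$ and $\overline H$ can be computed from $\hat e_n^\pm$, which proves the first assertion.

Let $\mathcal M_j=\{0,1\}^{\lfloor n\rho_j\rfloor}$, and consider two channels.

- The *selection channel* has inputs $(j,m)$ with $m\in\mathcal M_j$. It erases the input with probability $u_j$ and otherwise delivers it.
- The *menu channel* has inputs $(m_1,\dots,m_k)\in\prod_j\mathcal M_j$. It outputs $(j,m_j)$ with probability $u_{j+1}-u_j$.

Both can transmit an element of $\mathcal M_j$ with error at most $u_j$. On the menu channel, one writes it into all slots from $j$ on. If the maximum error is below $u_{j+1}$, then every decoding set must contain the erasure symbol or an output with index at most $j$. Such a code has at most $1+j2^{n\rho_j}$ words. Both channels therefore have the given staircase.

*Selection channel.* Let $H_0<H_1<C_{\epsilon,UCR}$. Apply Lemma 3 to the event that an input with index $j$ is delivered, with $r=\rho_j$ and $Q$ uniform on the corresponding outputs. Apply it also to the erasure event, with $r=0$ and $Q$ concentrated on the erasure symbol. Averaging over the index that Alice chooses gives
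$$1-\mathbb P[\mathcal G(H_1)]\ge\hat e_n^+(H_0)-o(1).$$
By (1), $C_{\epsilon,UCR}\le\underline H(\epsilon')$ for every $\epsilon'>\epsilon$.

*Menu channel.* In the notation of Section III, Alice writes the first message of $\pi(\rho_j)$ into slot $j$. If some of these protocols are silent, she uses the first silent one in its own slot and in all later slots. Lemma 1 gives error at most $\hat e_n^-(H+\eta)+o(1)$. Thus $C_{\epsilon,UCR}\ge\overline H(\epsilon')$ for every $\epsilon'<\epsilon$.

Together with Theorem 2, this gives equality at every continuity point of the monotone function $\underline H$, respectively $\overline H$. ∎

## VI. Proofs of Theorems 4 and 5

Both examples use the *pointer source* with parameters $(a,b,N)$:
$$X=\big(\xi,(S_j)_{j\in\{0,1\}^b}\big),\qquad Y=\big(\zeta,(S'_i)_{i\in\{0,1\}^a}\big).$$
The pointers $\xi\in\{0,1\}^a$ and $\zeta\in\{0,1\}^b$ and the $N$-bit strings $S_j,S_i'$ are independent and uniform, except that $S'_\xi=S_\zeta$. The terminals thus share a string, but each needs the other's pointer to locate it.

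### A. Proof of Theorem 4

Take $a=b=1$. For $U-X-Y$,
$$I(U;Y)\le I(U;\xi\zeta S_\zeta)=I(U;\xi)+\tfrac12I(U;S_0|\xi)+\tfrac12I(U;S_1|\xi)\le\tfrac12+\tfrac12I(U;X).$$
Hence $I(U;Y)\le1+I(U;X|Y)$. By Lemma 4(b) and symmetry,
$$F(r,0)\le2r+1,\qquad F(0,r)\le2r+1. \tag{10}$$

*The channels.* The backward channel takes $n$ bits. It erases all of them with probability $p$ and otherwise delivers them.

The channel $\mathbf W^{(1)}$ takes $n(N+1)$ bits. With probability $p$ it *truncates* them to the first $n$ bits, and otherwise it delivers all of them.

The channel $\mathbf W^{(2)}$ first multiplies the input by a uniform nonzero $g\in\mathrm{GF}(2^{n(N+1)})$, which is revealed to Bob, and then acts like $\mathbf W^{(1)}$.

Assertion 2 is immediate. For $\epsilon\ge p$, all inputs can serve as codewords. For $\epsilon<p$, Feinstein's lemma gives rate 1, and a code of size $M$ has average success probability at most $1-p+p2^n/M$. This proves assertion 1.

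*A protocol for $\mathbf W^{(1)}$.* Alice sends her $n$ pointers, followed by her $n$ strings $S_0$. If Bob receives everything, he outputs these strings and replies with $n$ zeros. If the input is truncated, he outputs his strings $S'_\xi$ and replies with his pointers. Alice outputs the strings selected by the reply, treating an erasure as $n$ zeros.

Her key is exactly uniform on $nN$ bits. The keys can differ only if both channels are in their bad state, which has probability $p^2$.

*Converse for $\mathbf W^{(2)}$.* Fix $H>17$ and any protocol, and write $\mathcal G=\mathcal G(H)$. The event
$$\mathcal E=\{P_{T|Y^n}(T|Y^n)\ge2^{-8n}\}$$
is independent of both channel states. We show that, uniformly in the protocol,
$$\mathbb P[\mathcal G,\mathcal E,\text{erasure}]=o(1),\qquad\mathbb P[\mathcal G,\mathcal E^c,\text{truncation}]=o(1). \tag{11}$$
This gives $\mathbb P[\mathcal G]\le1-p+o(1)$, and (1) then completes the proof.

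On $\mathcal E$ we have $W_n(Z|T)\le2^{8n}P_{Z|Y^n}(Z|Y^n)$. On the erasure event we may take $r_2=0$. Since $F(8,0)\le17$ by (10), Lemma 2 gives the first part of (11).

For the second part, we first shrink the key alphabet. Map all key values of probability above $2^{-nH}$ to a symbol $*$. Merge the others greedily into at most $2^{4n}+1$ classes, each of probability at most $2^{1-4n}$. Call this map $\chi$, and put $K'=\chi(K)$ and $L'=\chi(L)$.

Let $\mathbb P^1$ be the law conditioned on truncation. Under it Bob sees $g$ and $h_g(T)$, the first $n$ bits of $gT$. Let $\mathbb P^0$ be the law of the same protocol when $h_g(T)$ is replaced by an independent uniform string. For $\kappa\ne*$ and $\iota\in\{0,1\}$, put
$$\mu^\iota(\kappa)=\mathbb P^\iota[\mathcal E^c,\ K'=L'=\kappa].$$
We must show that $\sum_\kappa\mu^1(\kappa)=o(1)$.

Fix a backward output $\bar z$, and let $K_{\bar z}=\chi(\Phi(A,\bar z))$. For given $y^n$ and $\kappa$, the measure
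$$\nu(t)=\mathbb P[\mathcal E^c,\ T=t,\ K_{\bar z}=\kappa\mid Y^n=y^n]$$
has all atoms at most $2^{-8n}$. Write $|\nu|$ for its mass. The family $h_g$ is 2-universal. By the collision bound behind the leftover hash lemma (see [14]), the image of $\nu$ under $h_g$ differs from the uniform measure of mass $|\nu|$ by at most
$$\Big(2^n\sum_t\nu(t)^2\Big)^{1/2}\le\big(2^{-7n}|\nu|\big)^{1/2}$$
in $\ell_1$, on average over $g$.

Sum over $\kappa$ by the Cauchy–Schwarz inequality and average over $y^n$. The laws of $(K_{\bar z},Y^n,Z)$ restricted to $\mathcal E^c$ under $\mathbb P^1$ and $\mathbb P^0$ then differ by $O(2^{-3n/2})$. The pair $(\bar Z,L')$ is generated from $(Y^n,Z)$ by the same kernel under both laws, and $K'=K_{\bar z}$ when $\bar Z=\bar z$. Summing over the $2^n+1$ values of $\bar z$ gives
$$\|\mu^1-\mu^0\|_1=O(2^{-n/2}).$$

Let $\mathcal K^*=\{\kappa\neq*:\mu^0(\kappa)\le2\mu^1(\kappa)\}$. Outside $\mathcal K^*$ we have $\mu^1\le|\mu^1-\mu^0|$, so
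$$\sum_\kappa\mu^1(\kappa)\le\sum_{\kappa\in\mathcal K^*}\mu^0(\kappa)+\|\mu^1-\mu^0\|_1 .$$
On $\mathcal K^*$ we have $\mu^0(\kappa)\le2^{2-4n}/p$, which is at most $2^{-3.5n}$ for large $n$. Under $\mathbb P^0$ the forward output is independent of the input. Lemma 2 therefore applies to the event $\mathcal E^c\cap\{K'=L'\in\mathcal K^*\}$ with $r_1=0$ and $r_2=1$. Since $F(0,1)\le3$, the sum over $\mathcal K^*$ is $o(1)$. This proves (11). ∎

### B. Proof of Theorem 5

*The source.* Take $k$ independent pointer sources $(X_{(j)},Y_{(j)})$ with parameters $(k^j,k^{k+1-j},N)$, for $j=1,\dots,k$.

Let $(U,V)$ be feasible in the definition of $F$, and put $\Pi=(U,V)$. Then $I(\Pi;X|Y)\le r_1$, $I(\Pi;Y|X)\le r_2$, and the maximized expression is at most $I(\Pi;XY)$.

Put $\Pi_j=(\Pi,X_{(<j)},Y_{(<j)})$. By independence of the components,
$$I(\Pi;XY)=\sum_jI(\Pi_j;X_{(j)}Y_{(j)}),\qquad I(\Pi_j;X_{(j)}|Y_{(j)})\le I(\Pi;X_{(j)}|YX_{(<j)})\le r_1,$$
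and likewise $I(\Pi_j;Y_{(j)}|X_{(j)})\le r_2$. Lemma 6 in the appendix now gives, for $r_1,r_2\le2k^k$,
$$F(r_1,r_2)\le N\sum_{j=1}^k\min\Big\{\frac{r_1+1}{k^j},\frac{r_2+1}{k^{k+1-j}}\Big\}+c_k, \tag{12}$$
where $c_k$ does not depend on $N$. Fix an integer $N\ge kc_k$.

*The channels.* Let $\rho_s=1+k+\dots+k^s$, so that $\rho_s+1\le2k^s$ for $s\ge0$. The input alphabet is $\{0,\dots,2^{\rho_k}-1\}$. A state $s$, uniform on $\{1,\dots,k\}$, is fixed for the block and shown in every output symbol. In state $s$:

- the *wrap-around channel* maps each symbol $t$ to $t\bmod2^{\rho_s}$;
- the *saturation channel* maps each symbol $t$ to $\min(t,2^{\rho_s}-1)$.

In states $s$ and above, both deliver all symbols below $2^{\rho_s}$ unchanged. Counting outputs as in Section V shows that both have $C_\epsilon=\rho_s$ for $\frac{s-1}k\le\epsilon<\frac sk$.

The backward channel is a wrap-around channel with an independent state $\bar s$.

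*A protocol for the wrap-around channel.* Above the lowest bit of each symbol, Alice writes her pointers $\xi_{(1)},\dots,\xi_{(k)}$, in order of increasing significance. Bob writes $\zeta_{(k)},\dots,\zeta_{(1)}$ in the same way, and uses the lowest bits of the block to announce $s$.

Bob receives $\xi_{(s)}$ and outputs the shared strings of component $s$. Alice learns $s$, and she receives $\zeta_{(s)}$ whenever $s+\bar s\ge k+1$. She outputs the strings of component $s$ that these pointers select, using pointer zero if they did not arrive.

Her key is exactly uniform on $nN$ bits. The error is at most $\mathbb P[s+\bar s\le k]=\frac12-\frac1{2k}$. So $C_{\epsilon,UCR}\ge N$ in the stated range.

*Converse for the saturation channel.* Let $\lambda_s$ be the fraction of Alice's input symbols in $[2^{\rho_{s-1}},2^{\rho_s}-1)$. These ranges are disjoint, so $\lambda_s\le2/k$ for at least half of all $s$. The states are independent of the input. Hence the event
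$$\{s+\bar s\le k\}\ \cup\ \{s+\bar s=k+1,\ \lambda_s\le2/k\} \tag{13}$$
has probability at least $(\frac12-\frac1{2k})+\frac1{2k}=\frac12$.

We apply Lemma 2 to the part of (13) belonging to each pair $(s,\bar s)$. In every case we may take $r_2=\rho_{\bar s}$. Whenever $r_1+1\le2k^s$, the terms of the sum in (12) with $j>s$ add up to at most $4/k$. So do the terms with $j<k+1-\bar s$.

If $s+\bar s\le k$, take $r_1=\rho_s$. The two groups cover every $j$, so $F(r_1,r_2)\le9N/k$.

If $s+\bar s=k+1$, let $Q$ give weight $1/k$ to state $s$ and, in that state, be a product distribution. Each factor is the equal mixture of the uniform law on $[0,2^{\rho_{s-1}})$, the uniform law on $[0,2^{\rho_s})$, and the point mass at $2^{\rho_s}-1$. Then
$$W_n(Z|T)\le2^{n(\lambda_s\rho_s+\rho_{s-1}+2)}Q(Z).$$
On (13) we may therefore take $r_1=2\rho_s/k+\rho_{s-1}+2$, which satisfies $r_1+1\le8k^{s-1}\le2k^s$. The only remaining term, $j=s$, is at most $8/k$. So $F(r_1,r_2)\le17N/k$.

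For $H>17N/k$, Lemma 2 now gives $\mathbb P[\mathcal G(H)]\le\frac12+o(1)$. By (1), $C_{\epsilon,UCR}\le17N/k$ for all $\epsilon<\frac12$. ∎

## VII. Conclusion

With one block in each direction, the separation result of [4] survives if one of the two channels has code rates that converge to a single value. For general pairs it is replaced by the two bounds of Theorem 2. For staircase forward channels both bounds are attained for all but countably many $\epsilon$, and their ratio is unbounded.

We have not determined the exact capacity of a given pair of channels when the bounds differ. By Theorems 4 and 5, such a formula must use more than the transmission capacities or the spectrum of an optimal input. Mixed memoryless channels and protocols with more rounds are natural next cases.

## Appendix: Auxiliary Lemmas

**Lemma 4.** *(a) The maximum defining $F$ is attained, and $F$ is non-decreasing and uniformly continuous on $[0,\infty)^2$. (b) If $r_1=0$, then $U$ may be taken constant. If $r_2=0$, then $V$ may be taken constant.*

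*Proof.* (a) Let $G=F-r_1-r_2$. The support lemma [12] bounds the alphabets of $U$ and $V$. Hence the maximum is attained and $G$ is upper semicontinuous.

The function $G$ is non-negative, non-decreasing and, by time sharing, concave. So $G(r')\ge\lambda G(r)$ whenever $r'\ge\lambda r$ and $0<\lambda<1$, which gives lower semicontinuity. Finally, $G$ is constant in $r_1$ beyond $H(X)$ and in $r_2$ beyond $H(Y)$.

(b) If $r_1=0$, then $I(UV;X|Y)=0$ and $I(UV;Y|X)\le r_2$, and the maximized expression equals $I(UV;X)$. So $(U,V)$ can serve as the second auxiliary variable. If $r_2=0$, then $I(UV;Y|X)=0$ and $I(UV;X|Y)\le r_1$, and the expression equals $I(UV;Y)$. So $(U,V)$ can serve as the first. ∎

*On the form of Theorem 1.* The one-way and two-way schemes of [1, Sec. IV] work at any link rates above $I(U;X|Y)$ and $I(V;Y|U,X)$. A constant auxiliary variable needs no message. With probability tending to one, both terminals recover codewords $(U^n,V^n)$ that are jointly typical with the source. On that event, each value of this pair has probability at most $2^{-n(I(UV;XY)-o(1))}$.

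By Lemma 4, we may choose $(U,V)$ with slack in each positive rate and with a constant variable for a zero rate. Fill the unused link rate with local random bits and append them to the key. The total rate is then arbitrarily close to $F(r_1,r_2)$. The leftover hash lemma [14, Thm. II.1] converts this key into $\lceil nH\rceil$ asymptotically uniform bits. If both rates are zero, one hashes the Gács–Körner common part [15], whose entropy is $F(0,0)$.

**Lemma 5.** *The implication (1) holds.*

*Proof.* Choose $\delta>0$ such that $H+2\delta$ is achievable, and take a protocol as in Definition 2. Then $\log|\mathcal K|>n(H+\delta)$.

Let $D=\log(|\mathcal K|P_K(K))$. We have $\mathbb ED\le n\beta$. Since $\mathbb E2^{-D}\le1$, the negative part of $D$ has mean at most $\log e$. If $P_K(K)>2^{-nH}$, then $D>n\delta$. By Markov's inequality, this has probability at most $(n\beta+\log e)/(n\delta)$. As $\beta$ is arbitrary, (1) follows. ∎

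**Lemma 6.** *For the pointer source and any finite-valued $\Pi$ with $I(\Pi;X|Y)\le r_1$ and $I(\Pi;Y|X)\le r_2$,*
$$I(\Pi;XY)\le N\min\Big\{\frac{r_1+1}a,\frac{r_2+1}b\Big\}+2(a+b+r_1+r_2).$$

*Proof.* By symmetry it suffices to prove the bound with the first term of the minimum. Let $S=S_\zeta$ and $E=(\xi,\zeta,S)$. Given $E$, the variables $X$ and $Y$ are independent. Hence $I(\Pi;X|E)\le I(\Pi;X|Y\xi)\le r_1$. Also $I(\Pi;Y|XE)=I(\Pi;Y|X\zeta)\le r_2$. Therefore
$$I(\Pi;XY)\le r_1+r_2+a+b+N-H(S|\Pi\xi\zeta). \tag{14}$$

Let $\xi^*$ be a conditionally independent copy of $\xi$ given $(Y,\Pi)$. Since $\xi$ is uniform and independent of $Y$, Fano's inequality gives $\mathbb P[\xi^*=\xi]\le(r_1+1)/a$.

The list $(S'_i)_{i\ne\xi}$ has $\ell=N(2^a-1)$ bits. Its entropy given $(X,\zeta,\Pi)$, and hence given $(\xi,\zeta,\Pi)$, is at least $\ell-r_2$. The triples $(\xi^*,Y,\Pi)$ and $(\xi,Y,\Pi)$ have the same law. So the list $Y^*=(S'_i)_{i\ne\xi^*}$ satisfies
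$$H(Y^*|\Pi\xi\xi^*\zeta)\ge\ell-r_2-a .$$

Now fix values of $(\Pi,\xi,\xi^*,\zeta)$. If $\xi\ne\xi^*$, then $S$ is an entry of $Y^*$. In that case the conditional entropy of $S$ falls short of $N$ by no more than that of $Y^*$ falls short of $\ell$. If $\xi=\xi^*$, it falls short by at most $N$. Averaging gives
$$N-H(S|\Pi\xi\zeta)\le N\,\mathbb P[\xi^*=\xi]+r_2+a .$$
Substituting this into (14) proves the lemma. ∎
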